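# Extending Uniformly Lipschitzian and Asymptotically Quasi-Nonexpansive Mappings in the Intermediate Sense to a Whole Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Several algorithms for the split common fixed point problem use the powers of mappings defined on whole Hilbert spaces. We ask whether a mapping given only on an invariant subset can be extended so that the hypotheses on its powers survive. We prove a Kirszbraun theorem for iterates: every uniformly $L$-Lipschitzian self-mapping of a closed subset of a Hilbert space extends to a uniformly $\Lambda$-Lipschitzian self-mapping of a larger Hilbert space, where $\Lambda$ depends only on $L$. The extension can keep the fixed point set, demi-closedness and semi-compactness. If the mapping is also asymptotically quasi-nonexpansive in the intermediate sense and its fixed point set is affine, this property can be kept with the same errors. It cannot always be kept when the fixed point set is a convex cone. We also show that the space must in general be enlarged, and that an asymptotically nonexpansive mapping need not extend within its class to any larger Hilbert space.

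**Mathematics Subject Classifications:** 47H09, 47J25, 54C20

**Keywords:** Split common fixed point problem; asymptotically quasi-nonexpansive mapping in the intermediate sense; uniformly Lipschitzian mapping; Kirszbraun's theorem; Hilbert space

## 1 Introduction and Preliminaries

All Hilbert spaces are real, and $F(T)$ denotes the fixed point set of $T$. Given mappings $S$ and $T$ in Hilbert spaces $H_1$ and $H_2$, and a bounded linear operator $A:H_1\to H_2$, the split common fixed point problem [1, 2] asks for a point $q$ with
$$q\in F(S),\qquad Aq\in F(T).\tag{1.1}$$

Let $D$ be a nonempty closed subset of a Hilbert space $H$. A mapping $T:D\to D$ is *uniformly $L$-Lipschitzian* if every power $T^n$ is $L$-Lipschitz. We always take $L\ge1$. It is *asymptotically quasi-nonexpansive in the intermediate sense* (see [3, 4]) if $F(T)\ne\emptyset$ and there are numbers $0\le\xi_n\to0$ with
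$$\|T^nx-p\|\le\|x-p\|+\xi_n\qquad(x\in D,\ p\in F(T),\ n\ge1).\tag{1.2}$$
It is *quasi-nonexpansive* if one can take $\xi_n=0$.

We call $T$ *demi-closed at the origin* if $x_k\rightharpoonup x$ and $x_k-Tx_k\to0$ imply $x\in F(T)$. We call it *semi-compact* if every bounded sequence with $x_k-Tx_k\to0$ has a convergent subsequence.

Ma and Zhao [5] treated (1.1) for uniformly Lipschitzian, demi-closed mappings satisfying (1.2) with summable errors, using the iteration
$$u_n=x_n+\gamma A^*(T^n-I)Ax_n,\qquad x_{n+1}=(1-\alpha_n)u_n+\alpha_nS^nu_n .$$
They define their classes of mappings on subsets, but their theorem requires $S$ and $T$ to be defined everywhere. Indeed, the iteration has no reason to keep $u_n$ or $Ax_n$ in a prescribed set. This suggests a question.

*Can a mapping that satisfies these hypotheses on an invariant subset be extended to a whole Hilbert space on which it still satisfies them?*

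For convex $D$ one composes $T$ with the metric projection. For general $D$, Kirszbraun's theorem [6] extends each $T^n$ separately, but the resulting mappings need not be the powers of one mapping. Extending $T$ and then iterating gives only the bound $L^n$.

The closest earlier results are the following. Kōmura [7] extended continuous one-parameter semigroups of nonexpansive mappings to the closed convex hull of their domain. The equivariant Kirszbraun theorems of Guéritaud and Kassel [8] and of Cavagnari, Savaré and Sodini [9] concern groups of isometries that already act on the ambient space. Aoyama [10] extended quasi-nonexpansive mappings by using a projection outside the domain; that extension is in general discontinuous. Alestalo and Väisälä [11] and Mahabadi, Makarychev, Makarychev and Razenshteyn [12] showed that a single bi-Lipschitz map extends if extra dimensions are allowed. We borrow from them the idea of enlarging the space. We know of no earlier extension theorem that bounds all iterates of an arbitrary uniformly Lipschitzian mapping.

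Theorem 2.1 is such a theorem, with an extension to a larger Hilbert space. Theorem 2.2 shows that the extension can keep the fixed points, demi-closedness and semi-compactness, and also (1.2) when $F(T)$ is affine. Theorem 2.3 shows that, when $F(T)$ is a convex cone, it may be impossible to keep both (1.2) and the uniform Lipschitz property.

We use the following lemmas.

**Lemma 1.1** [6]. *An $L$-Lipschitz map from a subset of a Hilbert space into a Hilbert space has an $L$-Lipschitz extension to the whole space.*

**Lemma 1.2** [13]. *There is a Lipschitz retraction of the closed unit ball of $\ell_2$ onto the unit sphere.*

We extend this retraction by $Y/\|Y\|$ outside the ball and denote it by $\varrho$. Then $(t,Y)\mapsto t\varrho(Y/t)$, with value $0$ at $t=0$, is Lipschitz on $[0,\infty)\times\ell_2$.

We also use the Gaussian embedding, which goes back to Schoenberg [14]. Put $M(H)=\bigoplus_{k\ge0}H^{\otimes k}$ and
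$$g(z)=\exp(-\|z\|^2/2)\,\big(z^{\otimes k}/\sqrt{k!}\big)_{k\ge0}.$$
Then $\langle g(z),g(z')\rangle=\exp(-\|z-z'\|^2/2)$. Hence, for $a,a'\ge0$ and up to absolute factors,
$$\|ag(z)-a'g(z')\|^2\approx(a-a')^2+aa'\min\{1,\|z-z'\|^2\}.\tag{1.3}$$

**Lemma 1.3.** *There is a retraction $\pi$ of $M(H)$ onto $\{ag(z):a\ge0,\ z\in H\}$ whose Lipschitz constant is bounded by an absolute constant.*

**Proof.** The map $g$ is smooth. Differentiating the kernel gives $\|g'(z)v\|=\|v\|$ and $\|g''(z)(v,v)\|=\sqrt3\|v\|^2$.

Let $\|u-g(z_0)\|<1/20$ and $f_u(z)=\langle u,g(z)\rangle$. For $\|z-z_0\|\le1/2$,
$$f_u''(z)(v,v)\le\big(-\tfrac34\exp(-\tfrac18)+\tfrac{\sqrt3}{20}\big)\|v\|^2\le-\tfrac12\|v\|^2 .$$
For $\|z-z_0\|\ge1/2$ we have $f_u(z)\le\exp(-1/8)+1/20<19/20<f_u(z_0)$. So $f_u$ has a unique maximizer $\zeta(u)$, which lies in the interior of this ball. If also $\|u'-g(z_0)\|<1/20$, strong concavity gives
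$$\tfrac12\|\zeta(u)-\zeta(u')\|\le\|\nabla f_{u-u'}(\zeta(u'))\|\le\|u-u'\|.$$

Therefore $\chi(u)=(1-40\operatorname{dist}(u,g(H)))_+\,g(\zeta(u))$, extended by zero, is bounded and Lipschitz on $M(H)$, with absolute constants. It fixes $g(H)$. Take $\pi(m)=\|m\|\chi(m/\|m\|)$ and $\pi(0)=0$. ∎

## 2 Main Results

In the proofs of Theorems 2.1 and 2.2, the constants in $\lesssim$, in $\approx$ and in the word "Lipschitz" depend only on $L$. We write $d(\cdot)=\operatorname{dist}(\cdot,D)$.

**Theorem 2.1.** *For every $L\ge1$ there is $\Lambda<\infty$ with the following property. Let $D$ be a nonempty closed subset of a Hilbert space $H$, and let $T:D\to D$ be uniformly $L$-Lipschitzian. Then there are a Hilbert space $K\supset H$ and a uniformly $\Lambda$-Lipschitzian mapping $U:K\to K$ with $U|_D=T$.*

The extra coordinates will store a probability distribution of starting points and elapsed times. The $H$-coordinate of an orbit will be a mean, insensitive to outliers, of the positions they predict. The main task is to map the whole space into an invariant set of such states without disturbing the motion on that set.

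**Proof.** The proof has five steps. By Lemma 1.1, let $G_n:H\to H$ be an $L$-Lipschitz extension of $T^n$, with $G_0=I$. Comparison with nearby points of $D$ gives
$$d(G_tz)\le L\,d(z),\qquad\|G_nG_tz-G_{t+n}z\|\le2L^2d(z).\tag{2.1}$$

**Step 1. We define states and their centers.**

Let $\mathcal I=\{1,2,\dots\}\times\mathbb Z$. For $i=(t,k)\in\mathcal I$ put $t_i=t$ and $r_i=2^k$. Set
$$\mathcal M=\ell_2(\mathcal I;M(H)),\qquad K=H\oplus\mathcal M.$$
Let $\mathcal C$ consist of the vectors $m=(a_ig(z_i/r_i))_i\in\mathcal M$ with $a_i\ge0$ and $z_i\in H$. Applying $\pi$ in each coordinate gives a Lipschitz retraction $\Pi:\mathcal M\to\mathcal C$. Let $\sigma$ be the linear isometry that moves coordinate $(t,k)$ to $(t+1,k)$.

A *particle* is a pair $\alpha=(i,z)\in\mathcal I\times H$, and $\sigma\alpha$ is obtained by raising $t_i$ by one. The particles of $m$ are the pairs $\alpha_i=(i,z_i)$ with $a_i>0$. For $\alpha=(i,z)$ and $\beta=(j,z')$ put
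$$c(\alpha,\beta)=\sup_{n\ge0}\|G_{t_i+n}z-G_{t_j+n}z'\|+r_i+d(z)+r_j+d(z').$$
This is finite by (2.1). It is symmetric and satisfies the triangle inequality, and $c(\sigma\alpha,\sigma\beta)\le c(\alpha,\beta)$.

Let $f(u)=u/(1+u)$, which is increasing and subadditive on $[0,\infty)$. For $m\in\mathcal C\setminus\{0\}$ define
$$R=\|m\|,\qquad p_i=a_i^2/R^2,\qquad c_{ij}=c(\alpha_i,\alpha_j),\qquad f_{ij}=f(c_{ij}/R),$$
$$e_i=\sum_jp_jf_{ij},\qquad\Psi(m)=\sum_ip_ie_i .$$
Averaging the triangle inequality gives
$$f_{ij}\le e_i+e_j.\tag{2.2}$$

The *core* of $m$ consists of its particles with $e_i\le2/5$. By (2.2), any two core particles, equal or not, satisfy $c_{ij}\le4R$. In particular $r_i+d(z_i)\le2R$ on the core.

When $\Psi(m)\le1/5$, the weights $\omega_i=p_i(2/5-e_i)_+$ have sum at least $1/5$. We then define the *center*
$$\Phi(m)=\sum_i\omega_iG_{t_i}z_i\Big/\sum_i\omega_i .$$
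The shift does not increase $\Psi$, and it carries core particles to core particles. Hence, for every core particle $\alpha_i$ of such an $m$,
$$\|\Phi(\sigma^nm)-G_{t_i+n}z_i\|\le4R\quad(n\ge0),\qquad d(\Phi(m))\lesssim R.\tag{2.3}$$

Finally, for any $m\in\mathcal C\setminus\{0\}$ and $s\in[0,1]$, put
$$Z=\sum_i\frac{p_i}{1+se_i},\qquad q_i=\frac{p_i}{Z(1+se_i)},\qquad u_s(m)=\big(\sqrt{q_i}\,g(z_i/r_i)\big)_i .$$
Thus $u_s(m)$ is a unit vector of $\mathcal C$, and $u_0(m)=m/R$.

**Step 2. We prove local Lipschitz estimates.**

We show that there are $\varepsilon_0\in(0,1/2]$ and $C_0\ge1$, depending only on $L$, such that the following holds. If $m,m'\in\mathcal C$, $m\neq0$, and $\|m-m'\|=\varepsilon R$ with $\varepsilon\le\varepsilon_0$, then
$$|\Psi(m)-\Psi(m')|\le C_0\varepsilon,\qquad\|u_s(m)-u_{s'}(m')\|\le C_0(\varepsilon+|s-s'|),\tag{2.4}$$
$$\|\Phi(m)-\Phi(m')\|\le C_0\varepsilon R\quad\text{if }\Psi(m),\Psi(m')\le1/5.\tag{2.5}$$

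Primes refer to $m'$. When $a_ia_i'=0$ we may take $z_i=z_i'$. Put $\theta_i=\min\{1,\|z_i-z_i'\|/r_i\}$. Applying (1.3) to $m/R$ and $m'/R'$ gives
$$\sum_i(\sqrt{p_i}-\sqrt{p_i'})^2+\sum_i\sqrt{p_ip_i'}\,\theta_i^2\lesssim\varepsilon^2.$$
Since $\theta_i\le1$, it follows that
$$\sum_i|p_i-p_i'|\lesssim\varepsilon,\qquad\sum_ip_i\theta_i^2\lesssim\varepsilon^2,\qquad\sum_ip_i\theta_i\lesssim\varepsilon.\tag{2.6}$$

If $\theta_i,\theta_j<1$, then $|c_{ij}-c'_{ij}|\le(L+1)(r_i\theta_i+r_j\theta_j)$, while $c_{ij},c_{ij}'\ge r_i+r_j$. Since $f(u)$ is a $1$-Lipschitz function of $\log u$, we obtain
$$|f_{ij}-f'_{ij}|\lesssim\theta_i+\theta_j+\varepsilon.$$
This also holds trivially if $\theta_i=1$ or $\theta_j=1$. Hence $|e_i-e_i'|\lesssim\theta_i+\varepsilon$. Together with (2.6) and $Z\ge1/2$, this proves (2.4). It also gives $\sum_i|\omega_i-\omega_i'|\lesssim\varepsilon$.

Now let $\Psi(m),\Psi(m')\le1/5$. If $\varepsilon_0$ is small enough, then $\sum_i\min\{\omega_i,\omega_i'\}(1-\theta_i)>0$. So some index $l$ has $\omega_l,\omega_l'>0$ and $\theta_l<1$.

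Write $y_i=G_{t_i}z_i$. If $\omega_i>0$ and $\theta_i<1$, then $\|y_i-y_i'\|\le2LR\theta_i$. Applying this to $l$, we see that all $y_i$ with $\omega_i>0$, and all $y_i'$ with $\omega_i'>0$, lie at distance $\lesssim R$ from $y_l$. Thus $\|y_i-y_i'\|\lesssim R\theta_i$ whenever $\omega_i\omega_i'>0$, even if $\theta_i=1$. Subtracting $y_l$ from both centers, we get
$$\|\Phi(m)-\Phi(m')\|\lesssim R\sum_i|\omega_i-\omega_i'|+R\sum_ip_i\theta_i\lesssim\varepsilon R.$$
This proves (2.5).

**Step 3. We define the next state and show that it is a Lipschitz function.**

Let
$$V=(D\times\{0\})\cup\{(\Phi(m),m):m\in\mathcal C\setminus\{0\},\ \Psi(m)\le1/10\}.$$
For $w=(x,m)\in H\times\mathcal C$ put
$$R=\|m\|,\qquad\delta=\operatorname{dist}(w,V),\qquad h=R+\delta.$$
By (2.3), $d(x)\lesssim h$. In particular, $h=0$ exactly when $w\in D\times\{0\}$.

Let $\varphi(\tau)=\cos(\pi\tau/2)$ on $[-1,1]$, with $\varphi=0$ elsewhere. For $h>0$, let $\nu(x,h)\in\mathcal C$ have coordinate $\varphi(\log_2h-k)\,g(x/2^k)$ at $(1,k)$, and all other coordinates zero. This is a unit vector. Its particles, which we call *new*, have $t_i=1$, $z_i=x$ and $h/2<r_i<2h$. Moreover,
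$$\|\nu(x,h)-\nu(x',h')\|\lesssim(\|x-x'\|+|h-h'|)/h\qquad(h/2\le h'\le2h).\tag{2.7}$$

Put $B=\max\{40C_0,2/\varepsilon_0\}$. A constant $B_1\ge1$, depending only on $L$, will be chosen in Step 4. Define $\mu(w)=0$ if $h=0$. Otherwise put
$$s=\frac{B\delta}{\max\{R,B\delta\}},\qquad R_1=R+B_1B\delta,$$
$$\mu(w)=R_1\Big[\cos\tfrac{\pi s}2\;\sigma u_s(m)+\sin\tfrac{\pi s}2\;\nu(x,h)\Big],$$
where the first term is omitted when $s=1$. The two terms occupy different coordinates, so $\mu(w)\in\mathcal C$ and $\|\mu(w)\|=R_1\approx h$. Also
$$\mu(x,m)=\sigma m\qquad\text{for }(x,m)\in V.\tag{2.8}$$

We check that $\mu$ is Lipschitz. If $\|w-w'\|\ge\varepsilon_0h/8$, then both $\|\mu(w)\|$ and $\|\mu(w')\|$ are $\lesssim\|w-w'\|$.

Otherwise $h/2\le h'\le2h$ and $|s-s'|\lesssim\|w-w'\|/h$. If $s=s'=1$, use (2.7). If one of $s,s'$ is less than $1$, then the corresponding norm $R$ or $R'$ is at least $h/4$, so (2.4) applies together with (2.7). In both cases $\|\mu(w)-\mu(w')\|\lesssim\|w-w'\|$.

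**Step 4. We show that the next state belongs to $V$.**

More precisely, we choose $B_1$ so that, for $h>0$ and $\mu=\mu(w)$,
$$\Psi(\mu)\le1/10,\qquad\|\Phi(\sigma^n\mu)-G_{n+1}x\|\lesssim\|\mu\|\quad(n\ge0).\tag{2.9}$$

*Case $s=1$.* Any two new particles satisfy $c(\beta,\beta')\le C_1h$, where $C_1\geq1$ depends only on $L$. Here $h\le2B\delta\le2R_1/B_1$, so $\Psi(\mu)\le2C_1/B_1$. This is at most $1/10$ when $B_1\ge20C_1$. Also $\Phi(\sigma^n\mu)=G_{n+1}x$.

*Case $s<1$.* Now $\delta=sR/B$ and $R_1=(1+B_1s)R$. Compare $w$ with points of $V$ whose distance from $w$ tends to $\delta$. By (2.4) and (2.5),
$$\Psi(m)\le\tfrac1{10}\big(1+\tfrac s4\big)\le\tfrac18,\qquad\|x-\Phi(m)\|\le(1+C_0)\delta\le R.\tag{2.10}$$

We first show that the reweighting, combined with the increase of the norm, gives a gain of order $s$. Put
$$\tilde f_{ij}=f\Big(\frac{c_{ij}}{(1+s)R}\Big)=\frac{f_{ij}}{1+s(1-f_{ij})},\qquad\Psi_1=\sum_{i,j}q_iq_j\tilde f_{ij}.$$
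By (2.2),
$$(1+se_i)(1+se_j)\big(1+s(1-f_{ij})\big)\ge1+s.$$
By Jensen's inequality, $Z\ge1/(1+s\Psi(m))$. Therefore
$$\Psi_1\le\frac{\Psi(m)(1+s\Psi(m))^2}{1+s}\le\frac{(1+s/4)(1+s/8)^2}{10(1+s)}\le\frac{1+3s/5}{10(1+s)}\le\frac1{10}-\frac s{50}.\tag{2.11}$$

Choose a particle $\alpha_l$ of $m$ with $\sum_jq_j\tilde f_{lj}\le\Psi_1$. Since $q_j\ge p_j/2$ and $\tilde f_{lj}\ge f_{lj}/2$, we have $e_l\le2/5$. So $\alpha_l$ is in the core of $m$. By (2.1), (2.3) and (2.10),
$$\|G_{t_l+n}z_l-G_nx\|\le4L^2R+5LR\qquad(n\ge0).\tag{2.12}$$
As $h\le2R$, we can enlarge $C_1$, independently of $B_1$, so that $c(\sigma\alpha_l,\beta)\le C_1R$ for every new particle $\beta$. Now fix $B_1=300C_1$.

Put $\kappa=C_1/(1+B_1s)$ and $\lambda=\sin^2(\pi s/2)\le3s^2$. Then $\lambda\kappa\le s/100$. In $\mu$, the old particles $\sigma\alpha_i$ have weights $(1-\lambda)q_i$, and the new ones have total weight $\lambda$.

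The average of $f(c/R_1)$ over pairs of old particles is at most $\Psi_1$, because $R_1\ge(1+s)R$. By the triangle inequality through $\sigma\alpha_l$, the average is at most $\Psi_1+\kappa$ over mixed pairs and at most $2\kappa$ over pairs of new particles. Hence, by (2.11),
$$\Psi(\mu)\le(1-\lambda)^2\Psi_1+2\lambda(1-\lambda)(\Psi_1+\kappa)+2\lambda^2\kappa\le\Psi_1+2\lambda\kappa\le\tfrac1{10}.$$

The value of $e$ at the particle $\sigma\alpha_l$ of $\mu$ is at most $\Psi_1+\lambda\kappa\le1/10$. So this particle belongs to the core of $\mu$. Applying (2.3) to $\mu$ and using (2.12) completes the proof of (2.9).

**Step 5. We define $U$ and estimate its powers.**

For $w=(x,m)\in K$ put $\mu=\mu(x,\Pi m)$. Define
$$Uw=(\Phi(\mu),\mu)\ \text{ if }\mu\ne0,\qquad Uw=(Tx,0)\ \text{ if }\mu=0.$$
In the second case $x\in D$, so the definition makes sense. The mapping $U$ extends $T$, and $U(K)\subset V$ by (2.9). By (2.8), for $\mu\neq0$,
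$$U^{n+1}w=(\Phi(\sigma^n\mu),\sigma^n\mu)\qquad(n\ge0).$$
For $\mu=0$ we have $U^{n+1}w=(G_{n+1}x,0)$.

Take $w,w'\in K$. The second coordinates of $U^{n+1}w$ and $U^{n+1}w'$ differ by $\|\mu-\mu'\|\lesssim\|w-w'\|$.

If $\mu\ne0$ and $\|\mu-\mu'\|\le\varepsilon_0\|\mu\|$, then (2.5), applied to $\sigma^n\mu$ and $\sigma^n\mu'$, gives the same bound for the first coordinates. Otherwise $\|\mu\|+\|\mu'\|\lesssim\|\mu-\mu'\|$. Then (2.9) shows that the first coordinates differ by
$$\lesssim\|G_{n+1}x-G_{n+1}x'\|+\|\mu\|+\|\mu'\|\lesssim\|w-w'\|.$$
No constant depends on $n$. ∎

**Theorem 2.2.** *Let $H,D,T$ be as in Theorem 2.1. There is a constant $\Lambda$, depending only on $L$, for which the following hold.*

*(I) There are a Hilbert space $K\supset H$ and a uniformly $\Lambda$-Lipschitzian extension $\tilde T:K\to K$ of $T$ such that*
$$\operatorname{dist}(w,D)\le\Lambda\|w-\tilde Tw\|\qquad(w\in K).\tag{2.13}$$
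*Consequently $F(\tilde T)=F(T)$. If $T$ is demi-closed at the origin, or semi-compact, then so is $\tilde T$.*

*(II) Suppose in addition that $E\subset F(T)$ is a nonempty closed affine subspace, and that the inequality in (1.2) holds for all $p\in E$, with $\xi_n\to0$. Then the extension in (I) can be chosen so that*
$$\|\tilde T^nw-p\|\le\|w-p\|+\xi_n\qquad(w\in K,\ p\in E,\ n\ge1).$$
*In particular, if $T$ is asymptotically quasi-nonexpansive in the intermediate sense and $F(T)$ is affine, then $\tilde T$ belongs to the same class, with the same errors.*

**Proof.** We repeatedly use an elementary rule, which follows by varying one factor at a time:

(Q) If $\rho\ge0$, $\phi$ and $\psi$ are Lipschitz, $\phi$ is real-valued, and $|\phi|,\|\psi\|\lesssim\rho$, then $\phi\psi/\rho$, set equal to $0$ where $\rho=0$, is Lipschitz.

Let $U:K_0\to K_0$ be given by Theorem 2.1.

**Proof of (I).** We use the antipodal map, as in the usual application of Lemma 1.2 to approximate fixed points. Let $W\supset D$ be any subset of a Hilbert space containing $H$, and let $U_1:W\to W$ be a uniformly Lipschitzian extension of $T$. Put
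$$W_2=\{(w,Y)\in W\times\ell_2:\|Y\|=d(w)\},\qquad U_2(w,Y)=\Big(U_1w,\,-\frac{d(U_1w)}{d(w)}Y\Big),$$
where the last coordinate is $0$ if $w\in D$.

The last coordinate of $U_2^n(w,Y)$ is $(-1)^nd(U_1^nw)Y/d(w)$, and $d(U_1^nw)\lesssim d(w)$. So $U_2$ is a uniformly Lipschitzian extension of $T$, by (Q). For $v=(w,Y)\in W_2$,
$$\|U_2v-v\|\ge\|Y\|\ge\operatorname{dist}(v,D)/\sqrt2.\tag{2.14}$$
By Lemma 1.2,
$$Q(w,Y)=\big(w,\ d(w)\varrho(Y/d(w))\big)$$
is a Lipschitz retraction of $W\times\ell_2$ onto $W_2$.

Now take $W=K_0$, $U_1=U$ and $\tilde T=U_2Q$. Then $\tilde T^n=U_2^nQ$. By (2.14),
$$\operatorname{dist}(\tilde Tw,D)\lesssim\|\tilde T^2w-\tilde Tw\|\lesssim\|\tilde Tw-w\|,$$
which gives (2.13).

If $w_k-\tilde Tw_k\to0$, then (2.13) provides $y_k\in D$ with $w_k-y_k\to0$, and hence $y_k-Ty_k\to0$. Since $D$ is closed, the remaining assertions follow.

**Proof of (II).** We proceed in three steps. After a translation, $E$ is a linear subspace. Let $P$ be the orthogonal projection onto it.

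Letting $p$ tend to infinity along lines in $E$ gives $\|P(T^nx-x)\|\le\xi_n$. Thus $PT^nx\to Px$. Applying this also to $Tx$, we obtain $PT=P$ on $D$.

**Step 1. We construct a substitute for the distance to $E$.**

Embed $H$ isometrically in $E\oplus K_0$ by $y\mapsto(Py,y-Py)$. For $e\in E$ and $X\in K_0$ put $U_eX=U(e+X)-e$. Then
$$U_e^nX=U^n(e+X)-e,\qquad U_e0=0.$$
So $(e,X)\mapsto(e,U_eX)$ is a uniformly Lipschitzian extension of $T$. Define
$$N(e,X)=\inf_{y\in D}\Big\{\|y-Py\|+\|Py-e\|+\sup_{n\ge0}\|U^n(e+X)-T^ny\|\Big\}.$$
This function is Lipschitz. The term $n=0$ gives $N\ge\|X\|$, and the choice $y=e$ gives $N\lesssim\|X\|$. On $D$ we have $N=\|X\|$. Replacing $y$ by $T^ny$ shows that
$$N(e,U_e^nX)\le N(e,X)+\xi_n.\tag{2.15}$$

**Step 2. We add rescaled copies of the system, so that $N$ can be reduced at will.**

Use $g:\mathbb R\to M(\mathbb R)$. Let $W\subset E\oplus K_0\oplus M(\mathbb R)$ consist of the points
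$$[e,X,\ell]=\big(e,\ X,\ \|X\|(g(\ell)-g(0))\big),\qquad\ell\ge0.$$
The points with $\ell=0$ form the previous space $E\oplus K_0$. By (1.3), the distance between two points of $W$ is comparable to
$$\|e-e'\|+\|X-X'\|+\min\{\|X\|,\|X'\|\}\min\{1,|\ell-\ell'|\}.\tag{2.16}$$
With $\lambda=\exp(-\ell)$, put
$$U_1[e,X,\ell]=[e,\lambda U_e(X/\lambda),\ell],\qquad N_1[e,X,\ell]=\lambda N(e,X/\lambda).$$

Suppose that $\phi(e,X)$ is Lipschitz and vanishes for $X=0$. Then $\lambda\phi(e,X/\lambda)$ is Lipschitz in $(e,X)$. Both its norm and its Lipschitz constant in $\ell$ are $\lesssim\|X\|$. By (2.16), it is therefore Lipschitz on $W$.

Applying this to $U_e^nX$ and to $N$, we find that $U_1$ is uniformly Lipschitzian and $N_1$ is Lipschitz. Moreover $N_1\approx\|X\|$, and $N_1(U_1^nw)\le N_1(w)+\xi_n$ by (2.15).

There is a Lipschitz retraction of the ambient space onto $W$. Given $(e,X,Z)$, write $\pi(Z+\|X\|g(0))=ag(\ell)$, and let $X_1$ be the projection of $X$ onto the ball of radius $a$ about $0$. Send $(e,X,Z)$ to $[e,X_1,\ell_+]$. This map is Lipschitz by (1.3) and (2.16).

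Next, for $t\ge0$ and $w=[e,X,\ell]$ with $X\neq0$, put
$$\theta=\frac{\min\{t,N_1(w)\}}{N_1(w)},\qquad\Sigma_tw=[e,\theta X,\ell-\log\theta].$$
Put $\Sigma_tw=[e,0,0]$ if $t=0$ or $X=0$. Then $N_1(\Sigma_tw)=\min\{t,N_1(w)\}$.

The map $(t,w)\mapsto\Sigma_tw$ is Lipschitz. For $\theta X$ this follows from (Q). For the last term of (2.16), use $\|\theta X\|\le\min\{t,N_1\}\le N_1$ and the inequality
$$\min\{b,b'\}\,|\log b-\log b'|\le|b-b'|,$$
once for $b=N_1$ and once for $b=\min\{t,N_1\}$.

Now apply the construction in (I) to $(W,U_1)$, and put $N_2(w,Y)=N_1(w)$. Write points of the ambient space of $W_2$ as $(e,\Xi)$, where $\Xi=(X,Z,Y)$. Since $E\subset D$, we have $N_2\approx\|\Xi\|$ on $W_2$, with equality on $D$.

Compose the retraction onto $W$, then $\Sigma_t$, and then $Q$. This gives maps $\Theta_t$ from the ambient space into $W_2$ that preserve $e$ and are jointly Lipschitz in $t$ and $v$. They satisfy
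$$N_2(\Theta_tv)\le t,\qquad\Theta_tv=v\ \text{ if }v\in W_2\text{ and }N_2(v)\le t.\tag{2.17}$$

**Step 3. We turn $N_2$ into the true distance to $E$.**

Add one real coordinate, and call the resulting Hilbert space $K$. On $W_2$ define
$$J(e,\Xi)=\big(e,\ \kappa\Xi,\ \kappa(N_2-\|\Xi\|)\big),\qquad\kappa=\frac{N_2}{\|(\Xi,N_2-\|\Xi\|)\|}\approx1,$$
with $J(e,0)=(e,0,0)$. Then $J$ is Lipschitz by (Q), it fixes $D$, and $\operatorname{dist}(Jv,E)=N_2(v)$.

If $J(e,\Xi)=(e,\Xi',\tau)$, then $\|\Xi'\|+\tau=\kappa N_2$. For $\Xi\ne0$ this gives
$$\Xi=\frac{\|(\Xi',\tau)\|}{\|\Xi'\|+\tau}\,\Xi'.$$
So $J^{-1}$ is Lipschitz on $J(W_2)$, again by (Q). By Lemma 1.1, applied to its $\Xi$-coordinate, it extends to a Lipschitz map $J^-$ on $K$ that preserves $e$.

Define
$$\tilde Tw=JU_2\Theta_{\operatorname{dist}(w,E)}J^-w .$$
By (2.17), $\tilde TJ=JU_2$ on $W_2$. Thus $\tilde T$ extends $T$, and
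$$\tilde T^nw=JU_2^n\Theta_{\operatorname{dist}(w,E)}J^-w .$$
Hence $\tilde T$ is uniformly Lipschitzian. It preserves the $E$-coordinate and satisfies
$$\operatorname{dist}(\tilde T^nw,E)\le\operatorname{dist}(w,E)+\xi_n.$$
Pythagoras' theorem now gives the required inequality for every $p\in E$. Finally, since $J$ is bi-Lipschitz and fixes $D$, (2.13) follows from (2.14) as in (I). ∎

The assumption that $F(T)$ is affine cannot be replaced by convexity.

**Theorem 2.3.** *There are a closed set $D\subset\ell_2$ and a uniformly $2$-Lipschitzian, quasi-nonexpansive mapping $T:D\to D$, demi-closed at the origin, with the following properties. The set $F(T)$ is a closed convex cone. No extension of $T$ to a self-mapping of a Hilbert space $K\supset\ell_2$ is both uniformly Lipschitzian and asymptotically quasi-nonexpansive in the intermediate sense.*

**Proof.** The cone will force linear constraints on the increments of every orbit. We then use a net-and-averaging argument of the kind introduced by Johnson, Lindenstrauss and Schechtman [15] for Banach space targets.

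**Step 1. We construct $T$.**

For integers $m\ge16$ and $k\ge1$ put
$$\varepsilon=m^{-1/4},\qquad a=m^{1/4}/2,\qquad N=mk+1,\qquad b=4N.$$
Let $Y=\{\pm m^{-1/2}\}^m\subset\mathbb R^m$, and let $X$ be a maximal $\varepsilon$-separated subset of $Y$. Put
$$H_{m,k}=\mathbb R^N\oplus\mathbb R^m\oplus\mathbb R^m\oplus\mathbb R^m.$$
Let $(\iota_l)$ and $(\eta_j)$ be the standard bases of $\mathbb R^N$ and $\mathbb R^m$. For $y\in X$, $0\le n<N$ and $j=\lfloor n/k\rfloor$, define
$$x_n(y)=\Big(b\sum_{l>n}\iota_l,\ \ y,\ \ \sum_{i>j}y_i\eta_i,\ \ ay_j\eta_j\Big).$$
The last entry is $0$ when $j=0$. Put $x_N(y)=0$.

The last entry has norm at most $\varepsilon/2$, and the last three entries together have norm at most $3/2$. In particular $\|x_n(y)\|$ decreases with $n$. Call $s_l(y)=x_l(y)-x_{l-1}(y)$, for $1\le l\le N$, a *step*. Its first entry is $-b\iota_l$, and the remaining entries together have norm at most $3$.

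Identify $\ell_2$ with $\bigoplus_{m,k}H_{m,k}$, and let
$$C=\{p\in\ell_2:\langle p,s\rangle\ge0\text{ for every step }s\text{ in every block}\}.$$
Since $-x_n(y)$ is a sum of steps, $x_n(y)\notin C$ for $n<N$. Let $D$ be the union of $C$ and all these points. The points outside $C$ have no accumulation point, so $D$ is closed.

Define $T=I$ on $C$, and $Tx_n(y)=x_{n+1}(y)$ for $n<N$. Then $F(T)=C$. For $x\in D$ and $p\in C$,
$$\|Tx-p\|^2-\|x-p\|^2=\|Tx\|^2-\|x\|^2-2\langle p,Tx-x\rangle\le0.$$
So $T$ is quasi-nonexpansive. It is demi-closed at the origin, because $\|x-Tx\|\ge4$ outside the weakly closed set $C$.

It remains to check the Lipschitz bound. Powers of $T$ do not increase the distance of a pair that contains a point of $C$. The same holds for a pair lying in different blocks, by orthogonality.

For a pair $x_n(y),x_n(y')$ with $y\ne y'$, the initial distance is at least $\|y-y'\|$. Later squared distances are at most $2\|y-y'\|^2+\varepsilon^2\le3\|y-y'\|^2$.

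For a pair $x_n(y),x_{n'}(y')$ with $n\ne n'$, the initial distance is at least $b\sqrt{|n-n'|}$. Later distances are at most $b\sqrt{|n-n'|}+3$. Thus $T$ is uniformly $2$-Lipschitzian.

**Step 2. We derive constraints on an extension.**

Suppose that $\tilde T:K\to K$ is a uniformly $\Lambda$-Lipschitzian extension satisfying (1.2), where $\Lambda\ge1$. Letting the fixed point tend to infinity along a ray of $C$ gives
$$\langle p,\tilde T^kw-w\rangle\ge-\xi_k\|p\|\qquad(w\in K,\ p\in C).\tag{2.18}$$

Fix $m$ and work with the block $H_{m,k}$. Below, $o(1)$ refers to $k\to\infty$. For $z\in Y$ put
$$w_j(z)=\tilde T^{jk}\Big(b\sum_l\iota_l,\ z,\ z,\ 0\Big),\qquad\Delta_j=w_j-w_{j-1}.$$
Each $w_j$, $0\le j\le m$, is $2\Lambda$-Lipschitz on $Y$. If $y\in X$ and $\|z-y\|\le\varepsilon$, then
$$\|w_j(z)-x_{jk}(y)\|\le2\Lambda\varepsilon.\tag{2.19}$$

Fix $1\le j\le m$, and let $\mathcal J=\{l:(j-1)k<l\le jk\}$. Let $v$ be one of the vectors
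$$(0,0,\eta_i,0)\quad(i\ne j),\qquad(0,0,\eta_j,\eta_j/a).$$
Then $\|v\|\le\sqrt2$, and $v$ is orthogonal to every step $s_l(y)$ with $l\in\mathcal J$. Put
$$q=\Big(\frac5b\sum_{l\notin\mathcal J}\iota_l,\ 0,\ 0,\ 0\Big).$$
For $l\notin\mathcal J$ we have $\langle-q,s_l(y)\rangle=5\ge|\langle v,s_l(y)\rangle|$. Hence $\pm v-q\in C$.

Also $\|q\|=o(1)$, and $q$ is orthogonal to $x_{jk}(y)-x_{(j-1)k}(y)$. By (2.19), $|\langle q,\Delta_j(z)\rangle|\le4\Lambda\|q\|$. Applying (2.18) to $\pm v-q$, we conclude that
$$\langle v,\Delta_j(z)\rangle=o(1).\tag{2.20}$$

**Step 3. We obtain a contradiction.**

The function $\phi_j(z)=\langle\Delta_j(z),(0,0,0,\eta_j)\rangle$ is $4\Lambda$-Lipschitz. By (2.20), the orthogonal projection of $w_m(z)$ onto the third summand of $H_{m,k}$ equals
$$z-\frac1a\sum_{j=1}^m\phi_j(z)\eta_j+o(1).$$
By (2.19), this projection has norm at most $2\Lambda\varepsilon$. Taking the inner product with the unit vector $z$ gives
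$$1\le2\Lambda\varepsilon+\frac1a\sum_{j=1}^mz_j\phi_j(z)+o(1).$$

Average over $z\in Y$. Pairing points that differ only in coordinate $j$ shows that the average of $z_j\phi_j(z)$ is at most $4\Lambda/m$. Letting $k\to\infty$, we obtain
$$1\le2\Lambda\varepsilon+4\Lambda/a=10\Lambda m^{-1/4}.$$
This is false for large $m$. ∎

The next example shows that the space must be enlarged in Theorems 2.1 and 2.2, whatever its dimension.

**Example 2.4.** Let $H\ne\{0\}$. Let $D$ consist of $0$ and the spheres about $0$ of radii $10j+i$, where $j\ge1$ and $i\in\{0,1,2\}$. For $j\ge2$, let $T$ map the sphere of radius $10j+i$ radially onto the sphere of radius $10(j-1)+i'$, where $i'\in\{0,1,2\}$ and $i'\equiv i+1\pmod3$. Let $T$ send all other points of $D$ to $0$.

Every power of $T$ reduces norms and is $2$-Lipschitz on the set of radii. Hence $T$ is uniformly $2$-Lipschitzian and quasi-nonexpansive, with $F(T)=\{0\}$.

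Let $\tilde T:H\to H$ be any continuous extension. We use the familiar covering argument for an orbit of period three. Let $a_n$ be the infimum of the lengths of $\tilde T^n\circ\gamma$, over all $j>n$ and all paths $\gamma$ joining the spheres of radii $10j$ and $10j+1$. Define $b_n$ in the same way for the radii $10j+1$ and $10j+2$.

Then $a_0=b_0=1$. The intermediate value theorem gives
$$a_{n+1}\ge b_n,\qquad b_{n+1}\ge a_n+b_n.$$
The Lipschitz constant of $\tilde T^n$ is at least $b_n$, so it grows at least exponentially.

Our last example concerns the two-point version of (1.2). Mappings that are asymptotically nonexpansive in the intermediate sense [3] satisfy
$$\|T^nx-T^ny\|\le\|x-y\|+\xi_n\quad\text{for all }x,y,\qquad\xi_n\to0.\tag{2.21}$$

**Example 2.5.** Let $\{v_j,v_j':j\ge0\}$ be an orthonormal system, let $0<\varepsilon\le1/2$, and put $c_j=\varepsilon v_j'$. Let
$$D=\{c_0,c_1\}\cup\{c_j\pm v_j:j\ge0\}.$$
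Let $T$ fix $c_0$ and $c_1$, send $c_0\pm v_0$ to $c_0$, and send $c_j\pm v_j$ to $c_{j-1}\pm v_{j-1}$ for $j\ge1$.

The nonzero squared distances in $D$ are $4$, $2+2\varepsilon^2$, $1+2\varepsilon^2$, $1$ and $2\varepsilon^2$. Inspection of these cases shows that $T$ is $\sqrt{1+2\varepsilon^2}$-Lipschitz and that $T^n$ is nonexpansive for every $n\ge2$.

Suppose that an extension $\tilde T$ to some larger Hilbert space satisfies (2.21). For $1\le k\le n$, the point $\tilde T^kc_n$ lies within $1+\xi_k$ of both points $c_{n-k}\pm v_{n-k}$. By the parallelogram law,
$$\|\tilde T^kc_n-c_{n-k}\|^2\le(1+\xi_k)^2-1 .$$
Thus $\tilde T^nc_n\to c_0$ and $\tilde T^{n-1}c_n\to c_1$. Since $c_0$ and $c_1$ are fixed, (2.21) implies that
$$\tilde T^{2n}c_n=\tilde T^n(\tilde T^nc_n)=\tilde T^{n+1}(\tilde T^{n-1}c_n)$$
converges to both of them, which is impossible.

Only bounded distances enter this argument. It therefore also excludes an asymptotically nonexpansive extension, that is, one whose powers have Lipschitz constants $k_n\to1$.

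**Remark 2.6.** Suppose that $S$ and $T$ in (1.1) satisfy the hypotheses of [5, Theorem 2.1], except that they act only on closed invariant subsets. Suppose also that their fixed point sets are affine, for instance single points. Replace the mappings by their extensions from Theorem 2.2, and replace $A$ by $AP_{H_1}$, where $P_{H_1}$ is the orthogonal projection onto $H_1$. The solution set, the operator norm and the errors $\xi_n$ are unchanged, and all the hypotheses now hold on whole Hilbert spaces. If one of the two mappings is already defined everywhere, no restriction on its fixed point set is needed.

By Theorem 2.3, this reduction is not available for arbitrary closed convex fixed point sets. We do not determine which other convex sets permit it, and we have not tried to optimize $\Lambda$.

## References

[1] Y. Censor, A. Segal, The split common fixed point problem for directed operators, J. Convex Anal., 16 (2009), 587–600.

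[2] A. Moudafi, A note on the split common fixed point problem for quasi-nonexpansive operators, Nonlinear Anal., 74 (2011), 4083–4087.

[3] R. E. Bruck, T. Kuczumow, S. Reich, Convergence of iterates of asymptotically nonexpansive mappings in Banach spaces with the uniform Opial property, Colloq. Math., 65 (1993), 169–179.

[4] X. Qin, L. Wang, On asymptotically quasi-$\phi$-nonexpansive mappings in the intermediate sense, Abstr. Appl. Anal., 2012, Article ID 636217.

[5] Z. Ma, Y. Zhao, The split common fixed point problem for asymptotically quasi-nonexpansive mappings in the intermediate sense, 2013.

[6] M. D. Kirszbraun, Über die zusammenziehende und Lipschitzsche Transformationen, Fund. Math., 22 (1934), 77–108. For Hilbert spaces, see F. A. Valentine, A Lipschitz condition preserving extension for a vector function, Amer. J. Math., 67 (1945), 83–93.

[7] Y. Kōmura, Differentiability of nonlinear semigroups, J. Math. Soc. Japan, 21 (1969), 375–402.

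[8] F. Guéritaud, F. Kassel, Maximally stretched laminations on geometrically finite hyperbolic manifolds, arXiv:1307.0250.

[9] G. Cavagnari, G. Savaré, G. E. Sodini, Extension of monotone operators and Lipschitz maps invariant for a group of isometries, arXiv:2305.04678.

[10] K. Aoyama, A quasinonexpansive extension of a mapping with an attractive point in a Hilbert space, arXiv:2202.01419.

[11] P. Alestalo, J. Väisälä, Uniform domains of higher order III, Ann. Acad. Sci. Fenn. Math., 22 (1997), 445–464.

[12] S. Mahabadi, K. Makarychev, Y. Makarychev, I. Razenshteyn, Nonlinear dimension reduction via outer bi-Lipschitz extensions, STOC 2018; arXiv:1811.03591.

[13] Y. Benyamini, Y. Sternfeld, Spheres in infinite-dimensional normed spaces are Lipschitz contractible, Proc. Amer. Math. Soc., 88 (1983), 439–445.

[14] I. J. Schoenberg, Metric spaces and positive definite functions, Trans. Amer. Math. Soc., 44 (1938), 522–536.

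[15] W. B. Johnson, J. Lindenstrauss, G. Schechtman, Extensions of Lipschitz maps into Banach spaces, Israel J. Math., 54 (1986), 129–138.
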